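# Almost sure convergence rates of multifidelity Monte Carlo estimation

Claude

*Autonomous unpublished manuscript*

**Abstract** On a hierarchy of discretizations, multifidelity Monte Carlo (MFMC) and multilevel Monte Carlo reach a mean-squared error $\epsilon$ at costs of the same order. We ask whether they also converge equally fast in a single run, in which $\epsilon$ is lowered and all inputs are kept. We assume sharp geometric rates, third moments, known correlations, and the usual ordering conditions of MFMC. If outputs and costs have a first-order expansion, the answer can be negative. When the variance rate $\beta$ equals the cost rate $\gamma$, the exact almost sure size of the MFMC error is $\sqrt{\epsilon\log\log\log(1/\epsilon)}$, against $\sqrt{\epsilon\log\log(1/\epsilon)}$ for the multilevel error. When $\beta<\gamma$ and the bias rate is $\alpha=\beta/2$, the MFMC error is almost surely $O(\sqrt\epsilon)$, and the multilevel error is not. For $2\alpha=\beta\le\gamma$, two successive MFMC estimates along a generic geometric sequence of tolerances determine the realized error, sampling error included, up to $o(\sqrt\epsilon)$. For $\beta=\gamma$ we also find the exact constant when only part of the discretization error persists from level to level.

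**Keywords** multifidelity · multilevel · Monte Carlo · nested samples · law of the iterated logarithm · a posteriori error estimation

## 1 Introduction

Many simulations have random inputs, and the quantity of interest is the expectation of an output that can only be computed after discretization. Monte Carlo estimates of such expectations become much cheaper if most evaluations are moved to coarse discretizations. Multilevel Monte Carlo [10, 7, 5] does this by estimating the differences between consecutive levels from independent samples. The multifidelity Monte Carlo (MFMC) method [13, 15] weights the levels by regression coefficients and evaluates all of them on initial segments of one sequence of inputs.

Peherstorfer, Gunzburger, and Willcox [14] let the number of levels grow as the tolerance $\epsilon$ for the mean-squared error (MSE) decreases. They show that MFMC then satisfies the multilevel cost bounds, in all three regimes of the variance rate $\beta$ and the cost rate $\gamma$. The MSE is an average over independent runs at one tolerance. A user who lowers the tolerance and keeps the evaluations already made sees something else, namely one realization of the error as a function of $\epsilon$. Are the two methods still equivalent along this realization?

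Our contribution is to show that they are not, and to determine the almost sure rate of MFMC. We work with sharp geometric rates, third moments, exact correlations, and the ordering conditions of [14] (Assumptions 1–2). Table 1 summarizes the results, with $\alpha\ge\beta/2$ the rate of the bias.

| regime | multilevel | MFMC |
|---|---|---|
| $\beta>\gamma$ | $\sqrt{\log\log(1/\epsilon)}$ | $\sqrt{\log\log(1/\epsilon)}$ |
| $\beta=\gamma$ | $\sqrt{\log\log(1/\epsilon)}$ | $\sqrt{\log\log\log(1/\epsilon)}$ (∗) |
| $\beta<\gamma$, $2\alpha>\beta$ | $\sqrt{\log\log(1/\epsilon)}$ | $\sqrt{\log\log(1/\epsilon)}$ |
| $\beta<\gamma$, $2\alpha=\beta$ | unbounded | bounded (∗) |

Table 1: Almost sure upper envelope of the error divided by $\sqrt\epsilon$, under Assumptions 1–2. All logarithmic entries are attained with constant one. The entries (∗) also require a first-order expansion (Assumption 4).

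The entries (∗) come from the shared inputs. Let $2\alpha=\beta\le\gamma$ and lower the tolerance until one more level is needed. Then level $\ell+1$ takes over nearly the same inputs that level $\ell$ used before. Under an error expansion, the corrections on these two levels are nearly proportional. MFMC therefore repeats its previous sampling error on a smaller scale, where the multilevel estimator draws a new one. One consequence is that the realized error can be read off from successive estimates (Corollary 1). Another is that, for $\beta=\gamma$ and under a weaker decomposition of the error (Assumption 3), MFMC pays the iterated logarithm only for the part of the discretization error that is renewed from level to level.

The closest earlier results concern independent levels. Giorgi, Lemaire, and Pagès [8] prove almost sure convergence of multilevel estimators along sequences of tolerances that satisfy a summability condition. Central limit theorems are given in [3, 8, 11]; the case $2\alpha=\beta<\gamma$ is set aside in [11, Remark 1.1] because the finest levels receive only boundedly many samples. Sharing samples between levels is studied in the mean-square sense in [15, 18, 2]. We are not aware of almost sure rates for MFMC. The multilevel column of Table 1 serves as a benchmark, and its logarithmic entries are what the classical law of the iterated logarithm [9] suggests. Triple logarithms are known from logarithmic averages of partial sums, see [6], and a sum of that kind turns out to be the leading term of the MFMC error. Error expansions are usually exploited by Richardson extrapolation [7, 12, 19], which gives different estimators with smaller costs. We analyze MFMC unmodified and make no claim that it is optimal.

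Section 2 defines the estimators and states the assumptions. Section 3 contains the results and their proofs. Section 4 verifies the assumptions in two examples, and Section 5 concludes.

## 2 Problem setup

Section 2.1 fixes the notation, Sections 2.2 and 2.3 define the two estimators as functions of the tolerance, and Section 2.4 describes the error expansions.

### 2.1 Preliminaries

Let $Z$ be the random input, $Q$ the exact output, and $Q_1,Q_2,\dots$ its approximations, with evaluation costs $w_1,w_2,\dots$. Set $Q_0=0$. For functions of the input we write
$$\|f\|_r=(\mathbb E|f(Z)|^r)^{1/r},\qquad f^\circ=f-\mathbb E f(Z),\qquad \langle f,g\rangle=\operatorname{Cov}[f(Z),g(Z)].$$
The constants in $\lesssim$, $\asymp$, and $O(\cdot)$ may depend on the hierarchy, but not on levels or tolerances. Let $\sigma_\ell^2=\operatorname{Var}Q_\ell$, let $\rho_{L,\ell}$ be the correlation coefficient of $Q_L$ and $Q_\ell$, and set $\rho_{L,0}=0$.

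**Assumption 1** *The variances of $Q,Q_1,Q_2,\dots$ are positive and $\|Q\|_3<\infty$. There are $s>1$, $\kappa_1>0$, and rates $\beta,\gamma>0$ and $\alpha\ge\beta/2$ such that, with $h_\ell=s^{-\beta\ell/2}$,*
$$|\mathbb E[Q-Q_\ell]|\le\kappa_1s^{-\alpha\ell},\qquad \|Q-Q_\ell\|_3\lesssim h_\ell,\qquad w_\ell\asymp s^{\gamma\ell}.$$

The condition $\alpha\geq\beta/2$ is no restriction, because the second bound implies the first with $\alpha=\beta/2$.

**Assumption 2** *For $1\le\ell\le L$ we have $\rho_{L,\ell}^2-\rho_{L,\ell-1}^2\gtrsim h_\ell^2$, and $(\rho_{L,\ell}^2-\rho_{L,\ell-1}^2)/w_\ell$ is strictly decreasing in $\ell$.*

This combines Assumptions 6 and 7 of [14] with the requirement that the rate in [14, Lemma 2] is sharp. We abbreviate
$$\lambda=s^{\beta/2},\qquad q=s^{(\beta+\gamma)/2},\qquad b=\log q,\qquad g_\ell=h_\ell^2q^\ell=s^{(\gamma-\beta)\ell/2}.$$

As in [14], a small tolerance $\epsilon$ determines the finest level
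$$L=L(\epsilon)=\big\lceil\alpha^{-1}\log_s(\sqrt2\kappa_1\epsilon^{-1/2})\big\rceil,$$
so that the squared bias is at most $\epsilon/2$. The tolerances with finest level $L$ form an interval $I_L$, on which $\epsilon\asymp s^{-2\alpha L}$.

Each estimator comes with numbers $v_{L,\ell}>0$, from which its sample sizes $m_\ell$ are computed as
$$D_L=\sum_{\ell=1}^L\sqrt{v_{L,\ell}w_\ell},\qquad x_\ell=\frac{2D_L}{\epsilon}\sqrt{\frac{v_{L,\ell}}{w_\ell}},\qquad m_\ell=\lceil x_\ell\rceil. \tag{1}$$
Thus $\sum_\ell v_{L,\ell}/x_\ell=\epsilon/2$.

### 2.2 Multilevel Monte Carlo estimation

Let $Z_{\ell,i}$, for $\ell,i\ge1$, be independent copies of $Z$, drawn once and used for all tolerances. With $v_{L,\ell}=\operatorname{Var}[Q_\ell-Q_{\ell-1}]$ in (1), set
$$\widehat Q^{\rm ML}(\epsilon)=\sum_{\ell=1}^L\frac1{m_\ell}\sum_{i=1}^{m_\ell}(Q_\ell-Q_{\ell-1})(Z_{\ell,i}).$$
Its variance is $\sum_\ell v_{L,\ell}/m_\ell\le\epsilon/2$.

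### 2.3 Multifidelity Monte Carlo estimation

Let $Z_1,Z_2,\dots$ be independent copies of $Z$, again used for all tolerances. Set
$$a_{L,\ell}=\rho_{L,\ell}\sigma_L/\sigma_\ell,\qquad a_{L,0}=0,\qquad v_{L,\ell}=\sigma_L^2(\rho_{L,\ell}^2-\rho_{L,\ell-1}^2).$$
The MFMC estimator of [15, 14], with its terms grouped by sample size, is
$$\widehat Q^{\rm MF}(\epsilon)=\sum_{\ell=1}^L\frac1{m_\ell}\sum_{i=1}^{m_\ell}(a_{L,\ell}Q_\ell-a_{L,\ell-1}Q_{\ell-1})(Z_i).$$
Here (1) is the optimal allocation of [15] for the budget $2D_L^2/\epsilon$, rounded up.

The regression residuals $R_{L,\ell}=Q_L^\circ-a_{L,\ell}Q_\ell^\circ$ satisfy $R_{L,L}=0$ and
$$v_{L,\ell}=\|R_{L,\ell-1}\|_2^2-\|R_{L,\ell}\|_2^2.$$
The centered correction on level $\ell$ is $Y_\ell=R_{L,\ell-1}-R_{L,\ell}$. By Assumption 2, the $m_\ell$ are nonincreasing in $\ell$. The variance of the estimator is therefore
$$\sum_{\ell,k}\frac{\langle Y_\ell,Y_k\rangle}{\max(m_\ell,m_k)}=\sum_\ell\frac{v_{L,\ell}}{m_\ell}\le\frac\epsilon2. \tag{2}$$
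The identity in (2) also holds with $x_\ell$ in place of $m_\ell$.

Both estimators have MSE at most $\epsilon$. By Lemma 1 below, their costs are of the same order, and keeping all evaluations made for larger tolerances changes the costs by a bounded factor only.

### 2.4 Error expansions

The next assumption splits the discretization error into a part that persists across levels and a part that is renewed.

**Assumption 3** *We have $w_\ell s^{-\gamma\ell}\to\kappa>0$ and*
$$Q_\ell=Q+h_\ell(\xi+\zeta_\ell),$$
*where $\|\xi\|_2<\infty$, $\operatorname{Var}\zeta_\ell\to\chi^2\ge0$, and $\sup_{|k-\ell|\ge n}|\langle\zeta_k,\zeta_\ell\rangle|\to0$ as $n\to\infty$.*

MFMC removes the component of $\xi$ along $Q$ by regression, so we define
$$\eta=\xi^\circ-\frac{\langle\xi,Q\rangle}{\operatorname{Var}Q}\,Q^\circ,\qquad \tau=\|\eta\|_2,\qquad \varrho=\frac{\tau^2}{\tau^2+\chi^2}.$$
Lemma 6 shows that the denominator is positive under Assumptions 1–3. We call $\varrho$ the persistent fraction of the error.

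**Assumption 4** *Assumption 3 holds, and $\|\zeta_\ell\|_2+|w_\ell s^{-\gamma\ell}-\kappa|\lesssim\vartheta^\ell$ for some $\vartheta<1$.*

For the outputs, this is the usual first-order expansion, compare [19, Assumption 3.7]. It gives $\chi=0$ and $\varrho=1$.

## 3 Pathwise properties of the multifidelity Monte Carlo estimator

Write $\mathcal E^{\rm MF}(\epsilon)=\widehat Q^{\rm MF}(\epsilon)-\mathbb E[Q]$, and define $\mathcal E^{\rm ML}$ in the same way. A statement with $\pm$ holds for each sign. We state the results first, collect lemmata in Section 3.1, and give the proofs in Section 3.2.

**Theorem 1** *Let Assumptions 1 and 2 hold with $\beta=\gamma$.*

*(a) Under Assumption 4, almost surely*
$$\limsup_{\epsilon\to0}\frac{\pm\mathcal E^{\rm MF}(\epsilon)}{\sqrt{\epsilon\log\log\log(1/\epsilon)}}=1.$$

*(b) Under Assumption 3, almost surely*
$$\limsup_{\epsilon\to0}\frac{\pm\mathcal E^{\rm MF}(\epsilon)}{\sqrt{\epsilon\log\log(1/\epsilon)}}=\sqrt{1-\varrho}.$$

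**Theorem 2** *Let Assumptions 1, 2, and 4 hold with $2\alpha=\beta<\gamma$. Then almost surely*
$$\limsup_{\epsilon\to0}\frac{|\mathcal E^{\rm MF}(\epsilon)|}{\sqrt\epsilon}<\infty.$$
*Let $\epsilon_n=\epsilon_0s^{-\beta n}$. For all but countably many $\epsilon_0$, the sequence $\mathcal E^{\rm MF}(\epsilon_n)/\sqrt{\epsilon_n}$ converges almost surely to a nonconstant random variable.*

The remaining entries of Table 1 provide the comparison.

**Proposition 1** *Let Assumptions 1 and 2 hold.*

*(a) If $\beta>\gamma$, or if $\beta<\gamma$ and $2\alpha>\beta$, then both estimators satisfy*
$$\limsup_{\epsilon\to0}\frac{\pm\mathcal E(\epsilon)}{\sqrt{\epsilon\log\log(1/\epsilon)}}=1\quad\text{almost surely}.$$
*The multilevel estimator also satisfies this if $\beta=\gamma$.*

*(b) If $2\alpha=\beta<\gamma$, then $\limsup_{\epsilon\to0}\pm\mathcal E^{\rm ML}(\epsilon)/\sqrt\epsilon=\infty$ almost surely.*

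### 3.1 Preliminary lemmata

Assumptions 1 and 2 are in force. Let $y_{L,\ell}$ be the centered correction on level $\ell$, divided by $h_\ell$. For the multilevel estimator, we regard $(Z_{\ell,i})_{\ell\ge1}$ as one input $Z_i$, and $y_{L,\ell}$ as a function of its $\ell$th component. With $S[f](m)=\sum_{i\le m}f(Z_i)$, the sampling error of either estimator is
$$X(\epsilon)=\sum_{\ell=1}^Lh_\ell\,\frac{S[y_{L,\ell}](m_\ell)}{m_\ell},\qquad\text{and}\qquad|\mathcal E(\epsilon)-X(\epsilon)|\le\sqrt{\epsilon/2}.$$
In the multilevel case, $\langle y_{L,\ell},y_{L',k}\rangle=0$ for $k\neq\ell$.

For centered $f$, the inequalities of Doob and Marcinkiewicz–Zygmund give
$$\Big\|\max_{m\le N}|S[f](m)|\Big\|_r\lesssim\sqrt N\,\|f\|_r,\qquad r=2,3. \tag{3}$$

We set
$$t=D_L/\epsilon,\qquad \omega_{L,\ell}=h_\ell\sqrt{2/(\epsilon x_\ell)}.$$
The weights $\omega_{L,\ell}$ do not depend on $\epsilon\in I_L$.

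**Lemma 1** *For either estimator there are centered functions $f_1,f_2,\dots$ with $\sup_k\|f_k\|_3<\infty$ such that $y_{L,\ell}$ is a linear combination of $f_{2\ell-1}$ and $f_{2\ell}$ with uniformly bounded coefficients. Moreover,*
$$v_{L,\ell}\asymp h_\ell^2,\qquad D_L\asymp\sum_{\ell\le L}g_\ell,\qquad x_\ell\asymp tq^{-\ell},\qquad\omega_{L,\ell}^2\asymp g_\ell/D_L.$$
*In particular, $x_L\asymp Ls^{(2\alpha-\beta)L}$ if $\beta=\gamma$, and $x_L\asymp s^{(2\alpha-\beta)L}$ if $\beta<\gamma$.*

*Proof* Take $f_{2\ell}=(Q_\ell-Q_{\ell-1})^\circ/h_\ell$ and $f_{2\ell-1}=Q_{\ell-1}^\circ$. For MFMC,
$$Y_\ell=a_{L,\ell}(Q_\ell-Q_{\ell-1})^\circ+(a_{L,\ell}-a_{L,\ell-1})Q_{\ell-1}^\circ,$$
and $|a_{L,\ell}-1|=|\langle Q_L-Q_\ell,Q_\ell\rangle|/\sigma_\ell^2\lesssim h_\ell$. This proves the first claim. For the multilevel estimator, $y_{L,\ell}=f_{2\ell}$.

For MFMC, Assumption 2 and the minimality of the regression residual give
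$$h_\ell^2\lesssim v_{L,\ell}\le\|R_{L,\ell-1}\|_2^2\le\operatorname{Var}[Q_L-Q_{\ell-1}]\lesssim h_\ell^2.$$
The case $L=\ell$ of this chain gives the same bounds for the multilevel estimator. The other claims follow from (1). ∎

Let $B$ be a cylindrical Brownian motion. This means that $B[f](x)$ is centered Gaussian, linear in the centered function $f$, continuous in $x\ge0$, and
$$\mathbb E\,B[f](x)B[g](x')=\min(x,x')\langle f,g\rangle.$$
The bound (3) also holds for $B$.

We couple $S$ and $B$ by the blocking method of [4], using Yurinskii's theorem in the form of [17, Chapter 10, Theorem 10]. Let $W_1,\dots,W_n$ be independent centered vectors in $\mathbb R^d$, let $\delta>0$, and put $\Lambda=d\delta^{-3}\sum_i\mathbb E|W_i|^3$. The theorem provides a centered Gaussian vector $N$ with the covariance of $\sum_iW_i$ such that
$$\mathbb P\Big(\Big|\sum_iW_i-N\Big|>3\delta\Big)\le C\Lambda(1+|\log\Lambda|/d),$$
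where $C$ is universal.

**Lemma 2** *Let $c=1/200$. On an extension of the probability space, $B$ can be chosen so that, with an almost surely finite random variable $M$,*
$$\max_{k\le x^c}\big|S[f_k](\lceil x\rceil)-B[f_k](x)\big|\le Mx^{1/2-c}\qquad\text{for all }x\ge1.$$

*Proof* Let $n_j=j^{20}$. On the block $n_{j-1}<i\le n_j$, apply Yurinskii's theorem to the vectors $(f_1,\dots,f_j)(Z_i)$ with $\delta=j^8$, independently for each $j$. Here
$$\Lambda\lesssim j\cdot j^{-24}\cdot j^{19}\cdot j^{3/2}=j^{-5/2}.$$
The Gaussian vectors obtained have the joint law of the corresponding increments of $B$, so we can realize them as these increments. By the Borel–Cantelli lemma, the coupling error on block $j$ is at most $3j^8$ for all large $j$.

The function $f_k$ is coupled on the blocks $j\ge k$. Chebyshev's inequality and the Borel–Cantelli lemma give $|S[f_k](n_{k-1})|+|B[f_k](n_{k-1})|\le k^{11}$ for all large $k$. Hence, almost surely,
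$$\max_{k\le j^{1/10}}|S[f_k](n_j)-B[f_k](n_j)|=O(j^9).$$

By (3), the oscillations of $S[f_k]$ and $B[f_k]$ on $[n_{j-1},n_j]$ have $L^3$ norm $O(j^{9.5})$. The probability that one with $k\le j^{1/10}$ exceeds $j^{9.9}$ is thus $O(j^{-1.1})$, which is summable. For $x\in(n_{j-1},n_j]$ with $x\geq1$, we have $x^c\le j^{1/10}$ and $j^{9.9}\lesssim x^{1/2-c}$. This proves the lemma. ∎

Define the Ornstein–Uhlenbeck processes $U[f](u)=e^{-u/2}B[f](e^u)$. Their covariance is
$$\mathbb E\,U[f](u)U[g](u')=\langle f,g\rangle e^{-|u-u'|/2}.$$
The Gaussian counterpart of the normalized sampling error is
$$G(\epsilon)=\sum_{\ell=1}^L\omega_{L,\ell}\,U[y_{L,\ell}](\log x_\ell)=\sqrt{2/\epsilon}\,\sum_{\ell=1}^Lh_\ell\frac{B[y_{L,\ell}](x_\ell)}{x_\ell}.$$
By (1) and (2), $\operatorname{Var}G(\epsilon)=1$ for both estimators.

**Lemma 3** *Unless $2\alpha=\beta<\gamma$, we have $\sqrt{2/\epsilon}\,X(\epsilon)-G(\epsilon)\to0$ almost surely as $\epsilon\to0$.*

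*Proof* Call level $\ell\le L$ well sampled if $x_\ell\ge(2L)^{1/c}$ throughout $I_L$. On such levels, Lemmata 1 and 2 allow us to replace $S[y_{L,\ell}](m_\ell)/x_\ell$ by $B[y_{L,\ell}](x_\ell)/x_\ell$. After normalization, the total error of this step is at most a constant times
$$M\sum_\ell\omega_{L,\ell}x_\ell^{-c}\lesssim ML^{-1/2}.$$

Two errors remain, and we bound the $L^3$ norms of their suprema over $I_L$ with (3). Replacing $1/m_\ell$ by $1/x_\ell$ on the well sampled levels contributes $O(\sum_\ell\omega_{L,\ell}(2L)^{-1/c})=O(1/L)$. Each of the other levels contributes $O(\omega_{L,\ell})$ to both $X/\sqrt\epsilon$ and $G$. Lemma 1 describes these other levels.

- If $\beta=\gamma$, there are $O(\log L)$ of them, and $\omega_{L,\ell}\asymp L^{-1/2}$.
- If $\beta>\gamma$, they satisfy $\ell\gtrsim L$, and $\omega_{L,\ell}$ decays geometrically in $\ell$.
- If $\beta<\gamma$ and $2\alpha>\beta$, there are none for large $L$.

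In every case the $L^3$ norm is $O(L^{-1/2}\log L)$. Its cube is summable in $L$, so these errors tend to zero almost surely. ∎

**Lemma 4** *Let $u_\ell=u-\ell b+O(1)$, $\phi_\ell=O(1)$, and $\|p_\ell\|_2\lesssim1$. For all real $c_\ell$,*
$$\Big\|\sum_\ell c_\ell U[p_\ell](u_\ell)\Big\|_2^2\lesssim\sum_\ell c_\ell^2,$$
$$\Big\|\sum_\ell c_\ell\big(U[p_\ell](u_\ell+\phi_\ell)-U[p_\ell](u_\ell)\big)\Big\|_2^2\lesssim\sum_\ell c_\ell^2|\phi_\ell|.$$

*Proof* The covariance of the terms $\ell$ and $k$ of the first sum is $O(|c_\ell c_k|q^{-|\ell-k|/2})$. The derivative of $e^{-|u|/2}$ is bounded in modulus by the function itself. In the second sum we therefore gain a factor $\min(|\phi_\ell|,|\phi_k|)\le\sqrt{|\phi_\ell\phi_k|}$. Both bounds follow because $\sum_nq^{-|n|/2}<\infty$. ∎

As $\epsilon$ varies in $I_L$, all $\log x_\ell$ move by the same amount. Lemma 4 thus shows that $H=G$ satisfies
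$$\|H(\epsilon)-H(\epsilon')\|_2^2\lesssim|\log(\epsilon/\epsilon')|,\qquad\epsilon,\epsilon'\in I_L. \tag{4}$$

We use three standard facts on separable centered Gaussian processes, see [1, Chapters 1–2]. In the first two, $\nu^2$ is a bound on the variance of $H$.

- *Dudley's bound.* If $H$ is indexed by a bounded subset of $\mathbb R^d$, if $\|H(p)-H(p')\|_2^2\lesssim|p-p'|$, and if $\nu\lesssim1$, then $\mathbb E\sup|H|\lesssim\nu\sqrt{\log(2+1/\nu)}$.
- *The Borell–TIS inequality.* For $r>0$, we have $\mathbb P(\sup|H|>\mathbb E\sup|H|+r)\le e^{-r^2/(2\nu^2)}$.
- *Slepian's inequality.* For fixed variances, increasing the correlations makes the maximum stochastically smaller.

Part (a) of the next lemma is the classical argument for maxima of weakly dependent Gaussian variables, compare [16].

**Lemma 5** *Let $H(\epsilon)$ be a centered Gaussian process that is continuous on each $I_L$.*

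*(a) Let $J_1,J_2,\dots$ be adjacent intervals whose endpoints decrease to zero, and let $k(\epsilon)$ be the index of the interval containing $\epsilon$. Suppose that*

1. *$\sup_k\mathbb E\sup_{J_k}|H|<\infty$;*
2. *$\operatorname{Var}H(\epsilon)\to\nu^2$ as $\epsilon\to0$;*
3. *for some $\epsilon_k\in J_k$, the covariance of $H(\epsilon_k)$ and $H(\epsilon_{k'})$ tends to zero as $k\to\infty$ and $k'-k\to\infty$.*

*Then $\limsup_{\epsilon\to0}\pm H(\epsilon)/\sqrt{2\log k(\epsilon)}=\nu$ almost surely.*

*(b) If $H$ satisfies (4) and has variance $O(1/L)$ on $I_L$, then $H(\epsilon)\to0$ almost surely.*

*Proof* (a) Fix $0<\delta<1$. By the Borell–TIS inequality, the probabilities that $\sup_{J_k}|H|$ exceeds its mean by $(\nu+\delta)\sqrt{2\log k}$ are summable. This gives the upper bound and settles the case $\nu=0$.

Let $\nu>0$, and normalize the $H(\epsilon_k)$ to unit variance. Choose $n$ so that their correlations are at most $\delta$ whenever $k\ge n$ and $k'-k\ge n$. By Slepian's inequality, $\max_{N<j\le2N}H(\epsilon_{nj})$ stochastically dominates
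$$\sqrt\delta\,N_0+\sqrt{1-\delta}\,\max_{1\le j\le N}N_j,$$
where the $N_j$ are independent standard normal variables. The maximum thus exceeds $(1-\delta)\sqrt{2\log N}$ with probability tending to one. Almost surely it does so for infinitely many $N$. Now let $\delta\to0$, and apply the same argument to $-H$.

(b) Dudley's bound gives $\mathbb E\sup_{I_L}|H|\lesssim\sqrt{(\log L)/L}$. Apply the Borell–TIS inequality with $r=L^{-1/4}$, and then the Borel–Cantelli lemma. ∎

The last lemma concerns MFMC only. Remainders of functions are measured in $L^2$.

**Lemma 6** *Under Assumption 3, set*
$$V=(\lambda^2-1)(\tau^2+\chi^2),\qquad z_\ell=\zeta_\ell^\circ-\lambda\zeta_{\ell-1}^\circ,\qquad\zeta_0=0.$$
*Then $V>0$, the $z_\ell$ tend to zero weakly, and as $\min(\ell,L-\ell)\to\infty$,*
$$y_{L,\ell}=(1-\lambda)\eta+z_\ell+o(1),\qquad v_{L,\ell}/h_\ell^2=V+o(1). \tag{5}$$
*Under Assumption 4, where we may take $\vartheta\ge1/\lambda$, we have for all $\ell\le L$*
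$$y_{L,\ell}=(1-\lambda)\eta+O(\vartheta^\ell),\qquad v_{L,\ell}/h_\ell^2=\tau^2\psi_{L-\ell}+O(\vartheta^\ell), \tag{6}$$
*with $\psi_j=(\lambda-1)(\lambda+1-2\lambda^{-j})$. The estimates (6) do not require Assumption 2.*

*Proof* Let $\Pi_\ell$ and $\Pi$ be the orthogonal projections onto the complements of $Q_\ell^\circ$ and $Q^\circ$ in the space of centered functions. Then $\|\Pi_\ell-\Pi\|\lesssim h_\ell$ and $\Pi\xi^\circ=\eta$. Since $R_{L,\ell}=\Pi_\ell(Q_L-Q_\ell)^\circ$, we obtain for $\ell\ge1$
$$R_{L,\ell}=h_L(\eta+\Pi\zeta_L^\circ)-h_\ell(\eta+\Pi\zeta_\ell^\circ)+O(h_\ell^2). \tag{7}$$

The sequence $\zeta_\ell^\circ$ is bounded. By Assumption 3, each of its weak cluster points is orthogonal to every $\zeta_k^\circ$, and hence to itself. So $\zeta_\ell^\circ\to0$ weakly. This gives $\Pi\zeta_\ell^\circ=\zeta_\ell^\circ+o(1)$ and $\|\eta+\zeta_\ell^\circ\|_2^2\to\tau^2+\chi^2$.

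Insert (7) into
$$h_\ell y_{L,\ell}=R_{L,\ell-1}-R_{L,\ell},\qquad v_{L,\ell}=\|R_{L,\ell-1}\|_2^2-\|R_{L,\ell}\|_2^2.$$
This yields (5), and Assumption 2 then forces $V>0$.

Under Assumption 4, equation (7) reads $R_{L,\ell}=(h_L-h_\ell)\eta+O(h_\ell\vartheta^\ell)$. This gives (6) for $\ell\ge2$, because $(\lambda-\lambda^{-j})^2-(1-\lambda^{-j})^2=\psi_j$. For $\ell=1$, all terms of (6) are bounded. ∎

### 3.2 Proofs of the main results

Throughout we use $\log L\sim\log\log(1/\epsilon)$ and $\log\log L\sim\log\log\log(1/\epsilon)$.

*Proof (of Theorem 1)* Here $q=\lambda^2$ and $g_\ell=1$. By Lemma 3, $\mathcal E^{\rm MF}=\sqrt{\epsilon/2}\,(G+O(1))$ almost surely, so it suffices to study $G$.

*Step 1: decomposition.* Let $\delta_{L,\ell}$ be the sum of $|w_\ell s^{-\gamma\ell}-\kappa|$ and the sizes of the two remainders in (5). These numbers are bounded, and their average $\bar\delta_L$ over $\ell\le L$ tends to zero. Under Assumption 4, (6) gives $\delta_{L,\ell}\lesssim\vartheta^\ell+\vartheta^{L-\ell}$, so that $\bar\delta_L=O(1/L)$.

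Set $u=u(\epsilon)=\log(2\epsilon^{-1}D_L\sqrt{V/\kappa})$. From (1) and Lemma 1,
$$\begin{aligned}D_L&=L\sqrt{V\kappa}\,(1+O(\bar\delta_L)),\\ \log x_\ell&=u-\ell b+O(\delta_{L,\ell}),\\ \omega_{L,\ell}&=(VL)^{-1/2}\big(1+O(\delta_{L,\ell}+\bar\delta_L)\big).\end{aligned} \tag{8}$$
Define $T_L(u)=\sum_{\ell=1}^LU[\eta](u-\ell b)$ and
$$G_1=\frac{1-\lambda}{\sqrt{VL}}\,T_L(u),\qquad G_2=\frac1{\sqrt{VL}}\sum_{\ell=1}^LU[z_\ell](u-\ell b),\qquad G_3=G-G_1-G_2.$$
In $G$, replace first the weights, then the functions, and then the arguments by their leading terms from (5) and (8). Lemma 4 bounds each of the three changes and gives
$$\operatorname{Var}G_3\lesssim\bar\delta_L.$$
By the same lemma, $G_1$, $G_2$, and $G_3$ all satisfy (4).

*Step 2: the persistent part.* Since $e^{-b/2}=1/\lambda$,
$$\operatorname{Var}T_L(u)=\tau^2\sum_{\ell,k\le L}\lambda^{-|\ell-k|}=\tau^2\,\frac{\lambda+1}{\lambda-1}\,L+O(1).$$
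Hence $\operatorname{Var}G_1\to\varrho$. We apply Lemma 5(a) to $G_1$ with the long blocks
$$J_k=\bigcup_{2^k\le L<2^{k+1}}I_L.$$

Put $N=2^k$. On $J_k$ we have $|u|\lesssim N$. Write $u=nb+\phi$ with $n\in\mathbb Z$ and $0\le\phi<b$. Then
$$T_L(u)=\sum_{j=n-L}^{n-1}U[\eta](jb+\phi).$$
The essential point is that changing $n$ or $L$ by one alters at most two terms of this sum. Lemma 4 therefore gives
$$\|T_L(nb+\phi)-T_{L'}(n'b+\phi')\|_2^2\lesssim|n-n'|+|L-L'|+N|\phi-\phi'|.$$
So $T_L(u)/\sqrt N$ is indexed by $(n/N,L/N,\phi)$ in a bounded subset of $\mathbb R^3$, and it meets the hypotheses of Dudley's bound uniformly in $k$. This verifies condition 1.

For $L\le L'$ and arbitrary $u,u'$,
$$|\operatorname{Cov}[T_L(u),T_{L'}(u')]|\le\tau^2L\,\sup_{r\in\mathbb R}\sum_{j\in\mathbb Z}e^{-|r-jb|/2}\lesssim L.$$
The covariance of $G_1$ between the blocks $k$ and $k'$ is thus $O(2^{-|k-k'|/2})$, which verifies condition 3. Since $\log k\sim\log\log L$, we conclude that
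$$\limsup_{\epsilon\to0}\frac{\pm G_1(\epsilon)}{\sqrt{2\log\log L}}=\sqrt\varrho\quad\text{almost surely}. \tag{9}$$

*Step 3: part (a).* Under Assumption 4, Lemma 4 gives $\operatorname{Var}G_2=O(1/L)$, and Step 1 gives the same bound for $G_3$. By Lemma 5(b),
$$G-G_1\to0\quad\text{almost surely}. \tag{10}$$
As $\varrho=1$, part (a) follows from (9).

*Step 4: part (b).* We now use the short blocks $J_k=I_k$. Condition 1 of Lemma 5(a) holds for $G_2$ and $G_3$ by (4) and Dudley's bound. The lemma with $\nu=0$ gives $G_3=o(\sqrt{\log L})$ almost surely. By (9), the same is true of $G_1$.

Because $z_\ell\to0$ weakly,
$$|\operatorname{Cov}[G_1,G_2]|\lesssim L^{-1}\sum_{\ell\le L}|\langle\eta,z_\ell\rangle|\to0.$$
Together with $\operatorname{Var}G=1$, this shows that $\operatorname{Var}G_2\to1-\varrho$.

Let $\epsilon\in I_L$ and $\epsilon'\in I_{L'}$ with $L<L'$, and put $r=(u(\epsilon')-u(\epsilon))/b$. Then $r\to\infty$ as $L'-L\to\infty$, and
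$$\begin{aligned}|\operatorname{Cov}[G_2(\epsilon),G_2(\epsilon')]|&\lesssim\frac1L\sum_{\ell\le L}\sum_k|\langle z_\ell,z_k\rangle|\,q^{-|k-\ell-r|/2}\\&\lesssim\sup_{k-\ell\ge r/2}|\langle z_\ell,z_k\rangle|+q^{-r/4}.\end{aligned}$$
This tends to zero by Assumption 3. Lemma 5(a) yields $\limsup\pm G_2/\sqrt{2\log L}=\sqrt{1-\varrho}$, which proves part (b). ∎

*Proof (of Theorem 2)* We count levels from the top and write $\ell=L-j$. By Lemma 1, $h_L\asymp\sqrt\epsilon$ and $m_{L-j}\asymp q^j$. Note also that $q>\lambda^2$.

In $X/h_L$, replace each $y_{L,\ell}$ by $(1-\lambda)\eta$. By (3) and (6), the supremum over $I_L$ of the change has $L^2$ norm at most a constant times
$$\sum_{j<L}\lambda^jq^{-j/2}\vartheta^{L-j}.$$
This decays geometrically in $L$. The bias is $h_L(\mathbb E\xi+O(\vartheta^L))$. Hence, almost surely,
$$\frac{\mathcal E^{\rm MF}(\epsilon)}{h_L}=\mathbb E\xi+(1-\lambda)\sum_{j=0}^{L-1}\lambda^j\,\frac{S[\eta](m_{L-j})}{m_{L-j}}+o(1). \tag{11}$$

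Choose $\mu<1/2$ with $q^\mu>\lambda$. By the law of the iterated logarithm [9], $\sup_mm^{\mu-1}|S[\eta](m)|$ is almost surely finite. The $j$th term in (11) is thus bounded by a random constant times $(\lambda q^{-\mu})^j$, uniformly in $\epsilon$. This proves the first claim.

Along $\epsilon_n$, the level $L$ increases by one in each step, so $\theta=h_L^2/\epsilon_n$ is constant. By (6) and dominated convergence,
$$D_L/g_L\to D_*=\tau\sqrt\kappa\sum_{j\ge0}g_j^{-1}\sqrt{\psi_j}.$$
For fixed $j$, it follows that $x_{L-j}\to\theta\pi_j$, where $\pi_j=2D_*\tau q^j\sqrt{\psi_j/\kappa}$.

For all but countably many $\epsilon_0$, none of the numbers $\theta\pi_j$ is an integer. Then $m_{L-j}\to\lceil\theta\pi_j\rceil$ for every $j$. Dominated convergence in (11) gives
$$\frac{\mathcal E^{\rm MF}(\epsilon_n)}{\sqrt{\epsilon_n}}\to\sqrt\theta\,\Big(\mathbb E\xi+(1-\lambda)\sum_{j\ge0}\lambda^j\,\frac{S[\eta](\lceil\theta\pi_j\rceil)}{\lceil\theta\pi_j\rceil}\Big).$$
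The series also converges in $L^2$. Its terms have positive covariances because $\tau>0$, so the limit has positive variance. ∎

*Proof (of Proposition 1)* (a) By Lemma 3, it suffices to apply Lemma 5(a) to $G$ with $J_k=I_k$ and $\nu=1$. Condition 1 follows from (4) and Dudley's bound.

For condition 3, let $L<L'$, and mark the quantities belonging to $\epsilon'\in I_{L'}$ by a prime. Then $t'/t\gtrsim s^{2\alpha(L'-L)}$, and
$$|\operatorname{Cov}[G(\epsilon),G(\epsilon')]|\le\sum_{\ell,k}\omega_{L,\ell}\,\omega_{L',k}\,|\langle y_{L,\ell},y_{L',k}\rangle|\,e^{-|\log(x_\ell/x_k')|/2}.$$
We show that this tends to zero as $L'-L\to\infty$.

- For the multilevel estimator, only the terms $k=\ell$ remain. The sum is $O(\sqrt{t/t'})$ by the Cauchy–Schwarz inequality.
- For MFMC with $\beta>\gamma$, the weights are dominated by a constant times the summable sequence $\sqrt{g_\ell}$. Also $x_\ell/x_k'\asymp q^{k-\ell}t/t'\to0$ for fixed $\ell,k$, so dominated convergence applies.
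- For MFMC with $\beta<\gamma$ and $2\alpha>\beta$, put $\ell=L-j$ and $k=L'-j'$. The weights are dominated by a constant times the summable sequence $g_j^{-1/2}$. Also $x_\ell/x'_k\asymp q^{j-j'}s^{-(2\alpha-\beta)(L'-L)}\to0$ for fixed $j,j'$, so dominated convergence applies again.

(b) Here $y_{L,\ell}=y_\ell$ does not depend on $L$. Choose one tolerance in each $I_L$, and let
$$W_L=\frac X{h_L}=\sum_{j<L}\lambda^j\,\frac{S[y_{L-j}](m_{L-j})}{m_{L-j}}.$$
The terms are independent, $m_{L-j}\asymp q^j$, and the variance of term $j$ is $O((\lambda^2/q)^j)$.

The centered functions $y_\ell$ satisfy $\|y_\ell\|_2\asymp\|y_\ell\|_3\asymp1$. The inequalities of Hölder and Paley–Zygmund thus give $\delta>0$ with $\mathbb P(y_\ell\ge\delta)\ge\delta$ for all $\ell$.

Fix $j$. With probability at least $\delta^{Cq^j}$, all samples on level $L-j$ are at least $\delta$. Independently of this, the other terms sum to at least $-C$ with probability at least $1/2$. The constant $C$ does not depend on $j$ or $L$. Therefore
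$$\mathbb P\big(\limsup_{L\to\infty}W_L\ge\delta\lambda^j-C\big)>0\qquad\text{for every }j.$$

The contribution of a fixed level to $W_L$ has variances that are summable in $L$, so it tends to zero almost surely. Kolmogorov's zero–one law, applied to the independent samples of the levels, gives $\limsup W_L=\infty$ almost surely. The same argument applies to $-W_L$. ∎

Since the MFMC sampling error repeats itself, it can be estimated in the way that Richardson extrapolation estimates a deterministic discretization error.

**Corollary 1** *Let Assumptions 1, 2, and 4 hold with $2\alpha=\beta\le\gamma$, and let $\epsilon_n=\epsilon_0s^{-\beta n}$. If $\beta<\gamma$, exclude the countably many $\epsilon_0$ of Theorem 2. Then almost surely*
$$\mathcal E^{\rm MF}(\epsilon_n)=\frac{\widehat Q^{\rm MF}(\epsilon_{n-1})-\widehat Q^{\rm MF}(\epsilon_n)}{s^{\beta/2}-1}+o(\sqrt{\epsilon_n}).$$

*Proof* The claim is equivalent to
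$$\frac{\mathcal E^{\rm MF}(\epsilon_n)}{\sqrt{\epsilon_n}}-\frac{\mathcal E^{\rm MF}(\epsilon_{n-1})}{\sqrt{\epsilon_{n-1}}}\to0.$$
For $\beta<\gamma$, this follows from Theorem 2.

Let $\beta=\gamma$. The normalized bias converges along $\epsilon_n$. By Lemma 3 and (10), it remains to treat $H(\epsilon)=G_1(\epsilon)-G_1(\lambda^2\epsilon)$. We have $L(\lambda^2\epsilon)=L-1$, and by (8),
$$u(\epsilon)-u(\lambda^2\epsilon)=b+\log(D_L/D_{L-1})=b+O(1/L).$$
The sums $T_L(u)$ and $T_{L-1}(u-b)$ differ by one term. By Lemma 4, a further shift by $O(1/L)$ changes the second sum by $O(1)$ in $L^2$. Hence $\operatorname{Var}H=O(1/L)$. Since $H$ satisfies (4), Lemma 5(b) completes the proof. ∎

The multilevel estimator does not have this property. Let $2\alpha=\beta=\gamma$. Its sample sizes are nondecreasing in $n$, so that
$$\operatorname{Cov}[X(\epsilon_{n-1})-X(\epsilon_n),X(\epsilon_n)]=-v_{L,L}/m_L=O(\epsilon_n/L),$$
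while $\operatorname{Var}X(\epsilon_n)\sim\epsilon_n/2$. The difference of two successive multilevel estimates is thus asymptotically uncorrelated with the sampling error that remains.

## 4 Examples

We verify the assumptions analytically for two hierarchies. No numerical experiments are reported.

### 4.1 Verification of the ordering conditions

Suppose that Assumptions 1 and 4 hold and that $\xi$ is not an affine function of $Q$, so that $\tau>0$. Then Assumption 2 holds once finitely many of the coarsest levels are discarded.

Indeed, $\psi_j$ is increasing and $\psi_j\ge(\lambda-1)^2$. For large $\ell$, (6) gives $v_{L,\ell}\gtrsim h_\ell^2$. It also shows that the ratio of $v_{L,\ell+1}/w_{\ell+1}$ to $v_{L,\ell}/w_\ell$ is at most $q^{-2}(1+O(\vartheta^\ell))<1$. On the new coarsest level, $v_{L,\ell}$ is close to $\operatorname{Var}Q$, so the conditions hold there as well. Renumbering the levels affects only constants.

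### 4.2 Transport with a random velocity

Let $Z$ be uniform on $[0,1]$. On the $d$-dimensional unit torus, consider
$$\partial_t\varphi+Z\sum_{k=1}^d\partial_{r_k}\varphi=0,\qquad\varphi(0,r)=\cos 2\pi(r_1+\dots+r_d).$$
The output is $Q=\varphi(1,0)=\cos(2\pi dZ)$.

We discretize with the upwind scheme and dimensional splitting, with mesh width and time step $h=2^{-\ell}$. The costs are proportional to $h^{-(d+1)}$, and
$$Q_\ell=\operatorname{Re}\big(1-Z+Ze^{-2\pi ih}\big)^{d/h}.$$
Uniformly in $Z$,
$$\log(1-Z+Ze^{-2\pi ih})=-2\pi iZh-2\pi^2Z(1-Z)h^2+O(h^3).$$
Therefore $Q_\ell=Q+h\xi+O(h^2)$ with
$$\xi=-2\pi^2d\,Z(1-Z)\cos(2\pi dZ),\qquad\mathbb E\xi=1/d.$$

The function $\xi$ is not affine in $Q$. After discarding finitely many levels, Assumptions 1, 2, and 4 hold with $s=2$, $\alpha=1$, $\beta=2$, and $\gamma=d+1$. For $d=1$, the MFMC error follows the triple logarithm of Theorem 1(a). For $d\ge2$, it is almost surely $O(\sqrt\epsilon)$ by Theorem 2. In both cases the error estimate of Corollary 1 is simply $\widehat Q^{\rm MF}(4\epsilon_n)-\widehat Q^{\rm MF}(\epsilon_n)$.

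### 4.3 Partly persistent errors

Let the input consist of independent standard normal variables $Q,N,N_1,N_2,\dots$. For $\varrho\in[0,1]$, set
$$Q_\ell=Q+2^{-\ell}\big(\sqrt\varrho\,N+\sqrt{1-\varrho}\,N_\ell\big),\qquad w_\ell=4^\ell.$$
Assumptions 1 and 3 hold with $s=2$, $\beta=\gamma=2$, and persistent fraction $\varrho$. By (7), up to $O(h_\ell)$,
$$\frac{v_{L,\ell}}{h_\ell^2}=\begin{cases}3-2\varrho\,2^{-(L-\ell)},&\ell<L,\\5-4\varrho,&\ell=L.\end{cases}$$
These values lie in $[1,5]$, and $h_\ell^2/w_\ell=16^{-\ell}$. So Assumption 2 holds after discarding finitely many levels.

Every constant in $[0,1]$ therefore occurs in Theorem 1(b). In particular, the rates $\alpha,\beta,\gamma$ alone do not determine the almost sure behavior of MFMC, and Assumption 4 cannot be dropped from Theorem 1(a).

## 5 Conclusions

Evaluating all levels on one sequence of inputs leaves the order of the mean-square costs unchanged, but it can change how a single run converges. Under Assumptions 1, 2, and 4, MFMC replaces the iterated logarithm by a triple logarithm if $\beta=\gamma$, and it needs no logarithm if $2\alpha=\beta<\gamma$. These factors grow very slowly, so the more tangible consequence is Corollary 1: for $2\alpha=\beta\le\gamma$, the realized error can be computed to leading order from the history of the run. All results are asymptotic and use exact correlation coefficients. We have not analyzed the effect of estimating these coefficients during the run.
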